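# Undirected Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

When $M$ response variables share $K$ regression coefficients and the model is misspecified, the best coefficients depend on the decision they are meant to support. Directed regression therefore takes the decision objective as an input. We ask what that input is worth. We construct *undirected regression*, which is never told the objective and returns one linear forecast that comes within a factor $1+\varepsilon$ of the best coefficient vector for every quadratic objective at once. For Gaussian data with arbitrary covariance, it needs $O((M+K)\log(1/\varepsilon)/\varepsilon)$ samples, which is optimal up to the logarithm. An algorithm that knows the objective needs order $K/\varepsilon$. For polynomial-time algorithms that do not know it, $O(MK/\varepsilon)$ samples suffice, and $(MK)^{1-o(1)}$ are necessary under a conjecture that we support with a low-degree lower bound. A polynomial gap also follows from the standard tensor PCA conjecture.

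## 1 Introduction

Regression coefficients that predict well need not lead to good decisions. Kao, Van Roy, and Yan [12] studied this issue for linear models in which many response variables share one coefficient vector. Their algorithm, directed regression (DR), combines ordinary least squares (OLS) with empirical optimization (EO) of a quadratic decision objective.

A directed fit serves one objective. A second decision-maker with the same data and different costs needs another fit. One forecast could serve everyone if it regressed each response on every feature entry, but this takes order $MK$ samples, which is the expense that sharing coefficients was meant to avoid.

In this paper, we ask whether a regression needs to be directed at all. Can a single forecast, learned from far fewer than $MK$ samples, do as well for every objective as the coefficient vector that is best for that objective?

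We show that it can. Our algorithm, undirected regression (UR), combines coefficient vectors with matrix weights and needs about $M+K$ samples. Its guarantee is multiplicative, holds for all quadratic objectives simultaneously, and involves no norms or condition numbers. We prove a lower bound that matches it up to one logarithm.

UR takes exponential time, and we give evidence that no efficient substitute exists. An efficient algorithm using polynomially fewer than $MK$ samples would detect planted solutions of random bilinear equations in a regime where low-degree polynomials provably fail. This holds even if the algorithm may lose a polynomial factor. If that detection problem is hard, withholding the objective adds $M$ to the number of samples needed in principle, but multiplies the number needed in polynomial time by $M$.

## 2 Linear Regression for an Undisclosed Objective

We use the setting of [12]. A data pair consists of a matrix $x\in\Re^{M\times K}$, whose columns are the feature vectors, and a response $y\in\Re^M$, with $M\ge2$. A decision $u$ incurs loss $\ell(u,y)=u^\top G_1u+u^\top G_2y$, where $G_1\succ0$.

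A *forecast* is a function $f$ from features to $\Re^M$. Acting on it means choosing $u=-\frac12G_1^{-1}G_2f(x)$. Relative to a decision made after seeing $y$, the expected loss on a new data pair is

$$R_W(f)=\operatorname{tr}\big(WS(f)\big),\qquad S(f)=\mathrm E\big[(y-f(x))(y-f(x))^\top\big],$$

where $W=\frac14G_2^\top G_1^{-1}G_2$. Every positive semidefinite $W$ arises in this way, and we call $W$ the objective.

Write $S(r)$ and $R_W(r)$ for the forecast $x\mapsto xr$, and let $R_W^*=\min_rR_W(r)$. None of OLS, EO, and DR can improve on $R_W^*$, however much data it receives. We call a forecast *$\varepsilon$-universal* if $R_W(f)\le(1+\varepsilon)R_W^*$ for all $W\succeq0$. Taking $W=aa^\top$ shows that this is equivalent to

$$S(f)\preceq(1+\varepsilon)S(r)\qquad\text{for all }r\in\Re^K.\tag{1}$$

The conditional mean $\mathrm E[y|x]$ satisfies (1) with $\varepsilon=0$, but it has $M^2K$ parameters even when it is linear. The following example shows that the obvious smaller models do not suffice.

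**Example 1.** *A signal $\phi\sim\mathcal N(0,1)$ is recorded for the first of two products but moves the price of the second. Thus $K=1$, $x=(\phi,0)^\top$, and $y=(0,\phi)^\top+w$, with independent noise $w\sim\mathcal N(0,\sigma^2I)$. One firm trades the bundle and another trades the spread. Their objectives are $aa^\top$ with $a=(1,1)^\top$ and $a=(1,-1)^\top$. Each attains loss $2\sigma^2$, the first with $r=1$ and the second with $r=-1$.*

*Any single coefficient forecasts zero for the second price. So does a separate regression of each response on its own feature. For every such forecast, the two losses sum to $2\mathrm E|y-f(x)|^2\ge2$. One firm therefore loses a factor of at least $1/(2\sigma^2)$.*

## 3 Algorithms

We begin with two efficient baselines. The first knows $W$. It takes an orthonormal eigenbasis $a_1,\dots,a_M$ of $W$, regresses each $a_i^\top y$ on the $K$ variables $a_i^\top x$ to obtain $r_i$, and returns $f^{W}(x)=\sum_ia_ia_i^\top xr_i$. When $W$ has rank one, its decisions are those of EO. The second baseline ignores $W$. It regresses each response on all $MK$ entries of $x$, and we denote the result by $f^{\rm full}$.

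UR also ignores $W$. It splits the $N$ training pairs into three batches of size $n=\lfloor N/3\rfloor$. A *candidate* is a pair $\theta=(a,r)$ with $a\in\Re^M\setminus\{0\}$ and $r\in\Re^K$, and its residual is $e_\theta=a^\top(y-xr)$. Let $\|\cdot\|_n$ denote the root mean square over the first batch. UR proceeds as follows.

1. **Select candidates.** Let $B=\{\theta:\|e_\theta\|_n\le1/2\}$. Let $U$ be the closed convex hull of the vectors $a$ that occur in $B$, and let $|\cdot|_U$ be the norm with unit ball $U$. (If $U$ is unbounded, return zero.) Choose candidates $(a_1,r_1),\dots,(a_J,r_J)\in B$ forming a maximal set whose pairwise distances
$$\max\{|a-a'|_U,\ \|e_\theta-e_{\theta'}\|_n\}$$
exceed $\alpha=(M+K)/N$.

2. **Reconcile them.** Start with weights $p_j=1$. For $t=1,\dots,n$, use the current weights to define
$$f_t(x)=\Big(\sum_jp_ja_ja_j^\top\Big)^{-1}\sum_jp_ja_ja_j^\top xr_j.\tag{2}$$
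On the $t$th pair of the second batch, evaluate the residual $e_j=a_j^\top(y-xr_j)$ and the disagreement $d_j=a_j^\top(xr_j-f_t(x))$. With $\eta=1/216$, multiply $p_j$ by
$$m_{j,t}=\max\Big\{1+\eta\big(d_je_j+\tfrac34d_j^2\big),\ \tfrac12\Big\}.$$

3. **Fuse the results.** Let $\hat S_t$ be the empirical second moment matrix of $y-f_t(x)$ on the third batch. Return
$$f^{\rm UR}=\Big(\sum_t\hat S_t^{-1}\Big)^{-1}\sum_t\hat S_t^{-1}f_t.$$

The output has the form $\sum_jA_jxr_j$ with matrices satisfying $\sum_jA_j=I$. It is thus a matrix-weighted counterpart of the combination used by DR.

Recent analyses of decision-aware estimation, such as [15], fix one objective. Serving many objectives with one predictor is the subject of omniprediction [7], with near-optimal results for binary outcomes in [18] and extensions to vector outcomes in [10, 16]. Those works treat bounded outcomes and additive error, and their sample bounds grow at least as $\varepsilon^{-2}$. They do not give (1), which requires small relative error even in directions where $S(r)$ is nearly singular.

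The parts of UR have precedents. Step 2 follows the idea of defensive forecasting with several losses [5], uses the update of [4], and applies a projection familiar from forecast reconciliation [20]. Step 3 is covariance intersection [11]. Our first hardness reduction adapts the use of negatively spiked covariances for sparse regression in [2, 13]. The relation between degree and number of equations in our low-degree bound parallels that of [9] for random quadratic systems.

## 4 Theoretical Analysis

In this section, we determine how many samples a universal forecast requires, first without and then with a limit on computation. Proofs are in the appendix.

### 4.1 Model

Training pairs are independent copies of a centered jointly Gaussian pair $(x,y)$. The covariance is unknown and is restricted only by $\Psi=\operatorname{Cov}(y|x)\succ0$. These are exactly the distributions

$$x_k=C_k\phi,\qquad y=\sum_{i=1}^P\tilde r_iC_i\phi+w$$

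used in the experiments of [12], where $\phi$ is standard Gaussian and $w$ is independent white Gaussian noise, if the dimensions, matrices, coefficients, and positive noise level are arbitrary.

An algorithm has *accuracy $\varepsilon$* if, for every such distribution, its output is $\varepsilon$-universal with probability at least $0.9$. It is *efficient* if it runs in polynomial time in real arithmetic and its output can be evaluated in polynomial time. Our lower bounds allow randomized algorithms and nonlinear forecasts. Unless specified otherwise, $c$ and $C$ are positive absolute constants that may change from line to line.

### 4.2 Sample Requirements

The baselines have the following standard guarantees.

**Proposition 1.** *For each $W$ and $N>K+1$, with probability at least $0.9$,*
$$R_W(f^W)\le\Big(1+\frac{10K}{N-K-1}\Big)R_W^*.$$
*For $N\ge CMK$, full regression has accuracy $CMK/N$.*

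Our first theorem replaces the product $MK$ by a sum.

**Theorem 1.** *For all $\delta\in(0,1/2]$ and $N\ge C(M+K+\log(1/\delta))$, with probability at least $1-\delta$, the forecast $f^{\rm UR}$ is $\varepsilon$-universal with*
$$\varepsilon=\frac CN\Big((M+K)\log\frac N{M+K}+\log\frac1\delta\Big).$$

Both terms of the sum are necessary.

**Theorem 2.** *Every algorithm with accuracy $\varepsilon$ satisfies $\varepsilon\ge c\min\{1,(M+K)/N\}$. An algorithm that is told $W$, and need only attain $R_W\le(1+\varepsilon)R_W^*$ with probability $0.9$, satisfies $\varepsilon\ge c\min\{1,K/N\}$.*

### 4.3 Computational Requirements

In the *planted bilinear problem*, we observe $T$ matrices $z\in\Re^{M\times(K+1)}$. Under the null hypothesis, all entries are independent and standard Gaussian. Under the planted hypothesis, unit vectors $a\in\Re^M$ and $v\in\Re^{K+1}$ are first drawn independently and uniformly. The matrices are then independent centered Gaussians with covariance

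$$I-(1-\tau)\omega\omega^\top,\qquad\omega=\operatorname{vec}(av^\top),\quad0<\tau<1.$$

Each observation is thus a bilinear equation $a^\top zv\approx0$ with error variance $\tau$. The *advantage* of a test is the difference between its acceptance probabilities under the two hypotheses.

**Theorem 3.** *An efficient algorithm with any accuracy $\varepsilon>0$ from $N$ samples yields an efficient test with advantage at least $0.9-3/M$ for*
$$T=N+M,\qquad\tau=\frac1{(1+\varepsilon)M^9(K+1)}.$$

The next theorem shows that low-degree polynomials have no such power until $T$ approaches $MK$.

**Theorem 4.** *Let $\mathrm E_0$ and $\mathrm E_1$ denote expectations under the null and planted hypotheses. If $k(T+k)\le MK$, then for every $\tau$ and every polynomial $g$ of degree at most $k$ in the observations,*
$$(\mathrm E_1g-\mathrm E_0g)^2\le\frac{k(T+k)}{MK}\operatorname{Var}_0(g).$$

Bounds of this kind are the customary evidence of hardness for planted Gaussian problems [1, 14], although they do not imply hardness in general [3]. Theorem 4 leads us to the following bilinear analogue of the assumption in [2].

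**Conjecture 1.** *Fix $c>0$. If $M,K\to\infty$ with $\log M\asymp\log K$, $T\le(MK)^{1-c}$, and $1/\tau$ polynomially bounded, then the advantage of every efficient test tends to zero.*

**Corollary 1.** *Under Conjecture 1, when $\log M\asymp\log K$, every efficient algorithm with polynomially bounded $\varepsilon$ requires $N\ge(MK)^{1-o(1)}$.*

The corollary is immediate from Theorem 3. It says that full regression has essentially the best dependence on dimension among efficient algorithms.

The distributions in Theorem 3 have strongly correlated features. A smaller gap persists with independent features, and it follows from an established conjecture. In tensor PCA [17], one must distinguish an $M\times M\times M$ array $Z$ of independent standard Gaussians from $Z+\lambda\,a\otimes a\otimes a$, where $a$ is a uniform unit vector. Efficient tests are conjectured to have vanishing advantage when $\lambda\le M^{3/4-c}$ for a fixed $c>0$; see [14].

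**Theorem 5.** *Let $K=M$ and $M^2\le N\le M^{O(1)}$, and fix $c\in(0,1/2)$. An efficient algorithm with accuracy $M^{3/2-c}/N$ yields an efficient tensor PCA test with advantage at least $0.9-o(1)$ at $\lambda=M^{3/4-c/4}$. This holds even if the algorithm is accurate only when $x$ has independent standard Gaussian entries and $\Psi=I$.*

In the same regime, UR has accuracy $O(M\log M/N)$.

### 4.4 Interpretation

For $\varepsilon$ below a small constant, the sample requirements are as follows, up to constant factors.

| Objective | Running time | Sufficient | Necessary |
|---|---|---|---|
| known | polynomial | $K/\varepsilon$ | $K/\varepsilon$ |
| undisclosed | unrestricted | $(M+K)\log(1/\varepsilon)/\varepsilon$ | $(M+K)/\varepsilon$ |
| undisclosed | polynomial | $MK/\varepsilon$ | $(MK)^{1-o(1)}$, under Conjecture 1 |

To see where the gap comes from, suppose some combination $a^\top y$ is predicted very well by $a^\top xr$. A universal forecast must exploit this relationship, because some decision-maker has objective $aa^\top$. The relationship has only $M+K$ unknowns, so few samples determine it. However, it is bilinear in those unknowns. Full regression makes it linear by treating the products $a_ir_k$ as $MK$ unrelated coefficients. Direction makes it linear by supplying $a$.

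The main obstacle in proving Theorem 1 is that the errors have no common scale. Step 1 learns a scale for each direction from the data. Even then, an individual $f_t$ can be very poor for a candidate of small weight, and the weights control only the harmonic mean over $t$ of that candidate's losses. Step 3 produces one forecast that nearly attains this harmonic mean in every direction at once.

## 5 Extensions

Theorems 1 and 2 differ by a factor $\log(N/(M+K))$, and we do not know whether it is necessary. For efficient algorithms with $K=M$ and $N\gg M^2$, our results place the best accuracy between roughly $M^{3/2}/N$, conditionally, and $M^2/N$. It would be interesting to close this gap, even for independent features.

Our hardness results concern the worst case over Gaussian distributions. When the matrices $C_k$ are themselves random, as in the experiments of [12], an efficient algorithm may need fewer samples. Non-Gaussian data and constrained decisions also remain to be studied.

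## Appendix

We write $|\cdot|$ for the Euclidean norm and $\|g\|=(\mathrm Eg^2)^{1/2}$ for a function $g$ of a new data pair. Let $D=M+K$. Note that $S(f)\succeq\Psi$ for every forecast $f$.

*Proof of Proposition 1.* Let $w_i$ be the eigenvalues of $W$, and let $\rho_i^2=\min_r\|a_i^\top(y-xr)\|^2$. Then $\sum_iw_i\rho_i^2\le R_W^*$. The $i$th regression is a correctly specified Gaussian regression with a design of some rank $q\le K$. Its excess error is therefore nonnegative with mean $\rho_i^2q/(N-q-1)$. Summing with weights $w_i$ and applying Markov's inequality gives the first claim.

For full regression, whiten the features to obtain an $N\times q$ standard Gaussian design $X$ with $q\le MK$. Then
$$S(f^{\rm full})=\Psi+\Psi^{1/2}G^\top(X^\top X)^{-1}G\Psi^{1/2},$$
where $G$ is a $q\times M$ standard Gaussian matrix. With probability at least $0.9$, we have $G^\top G\preceq C(q+M)I$ and $X^\top X\succeq(N/2)I$ [19, Chapter 4]. Since $\Psi\preceq S(r)$, the second claim follows. $\square$

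The proof of Theorem 1 uses one lemma for each step of UR.

**Lemma 1.** *If $N\ge CD$, then with probability at least $1-2e^{-cn}$ over the first batch:*

*(i) $\frac12\|g\|\le\|g\|_n\le2\|g\|$ for all $g$ of the form $e_\theta$ or $e_\theta-e_{\theta'}$;*

*(ii) $U$ is a symmetric convex body, the $a_j$ span $\Re^M$, and $\log J\le CD\log(N/D)$.*

*Proof.* Let $z=[x\ \ y]$, and let $V$ be the set of functions $\operatorname{tr}(A^\top z)$ with $\operatorname{rank}A\le2$. It contains the functions in (i). For fixed $z$, these functions are quadratic polynomials in $2(D+1)$ parameters. Hence the sets $\{g>0\}$, $g\in V$, have VC dimension at most $CD$ [6].

If $g,g'\in V$ have unit norm, Gaussianity gives
$$\Pr(gg'<0)=\frac{\arccos\mathrm E[gg']}\pi\ge\frac{\|g-g'\|}\pi.$$
By Haussler's theorem [8], a class of VC dimension $q$ contains at most $e(q+1)(2e/s)^q$ sets whose pairwise symmetric differences have probability greater than $s$. So the unit-norm elements of $V$ can be covered by $(C/s)^{CD}$ balls of radius $s$, for all $s\in(0,1]$. By Dudley's entropy bound [19, Chapter 8], this set has Gaussian width at most $C\sqrt D$.

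For a symmetric set of unit-norm linear functions of a Gaussian vector, with width $w$, the matrix deviation inequality [19, Section 9.1] states that
$$\sup_g\big|\|g\|_n-1\big|\le C(w+s)/\sqrt n$$
with probability at least $1-2e^{-s^2}$. Taking $s=c\sqrt n$ proves (i) for functions of positive norm. Functions of norm zero vanish on the support of $z$, so (i) holds for them too.

Assume (i). The set $U$ is symmetric, and taking $r=0$ shows that it contains a neighborhood of zero. It is bounded because $a^\top\Psi a\le\|e_\theta\|^2\le1$ on $B$.

Partition $\{g\in V:\|g\|\le1\}$ into $(C/\alpha)^{CD}$ cells of diameter at most $\alpha/2$. Partition $U$ into $(C/\alpha)^M$ cells of $|\cdot|_U$-diameter at most $\alpha$. By (i), no two selected candidates share both cells, which bounds $J$. The selection can be made measurable by scanning the rational points of $B$, which are dense in $B$, in a fixed order.

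By maximality, every element of $B$ is within distance $\alpha$ of a selected candidate. Every seminorm $\chi$ on $\Re^M$ therefore satisfies
$$\sup_U\chi\le\max_j\chi(a_j)+\alpha\sup_U\chi.\tag{3}$$
Taking $\chi(a)=|b^\top a|$ shows that no nonzero $b$ is orthogonal to all the $a_j$. $\square$

Write $S_t=S(f_t)$ and $\sigma_j=\max\{\|e_j\|,1/4\}$. On the event of Lemma 1, $\sigma_j\le1$.

**Lemma 2.** *Condition on a first batch satisfying Lemma 1. With probability at least $1-\delta/2$ over the second batch, for all $j$,*
$$\frac1n\sum_{t=1}^n\frac{\sigma_j^2}{a_j^\top S_ta_j}\ge1-\frac{64\log(4J/\delta)}{\eta n}.$$

*Proof.* Fix $t$ and condition on the preceding rounds. Since $f_t$ is linear, $e_j$ and $d_j$ are centered and jointly Gaussian. Suppress indices and put
$$h=e+d=a^\top(y-f_t(x)),\qquad\nu=\|d\|,\qquad s=de+\tfrac34d^2=dh-\tfrac14d^2.$$
We use the inequality $\mathrm E[g^2g'^2]\le3\|g\|^2\|g'\|^2$ for centered jointly Gaussian variables.

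We first bound the total weight. For real $b$, we have $\max\{1+b,\frac12\}\le1+b+\frac12\min\{b,0\}^2$. Since $s\ge-|de|$ and $\|e\|\le1$,
$$\mathrm Em\le1+\eta\mathrm E[dh]-\tfrac14\eta\nu^2+\tfrac32\eta^2\nu^2\le1+\eta\mathrm E[dh].$$
Equation (2) gives $\sum_jp_jd_ja_j=0$, and hence $\sum_jp_jd_jh_j=0$. Thus $\sum_jp_j$ is a nonnegative supermartingale starting at $J$. With probability at least $1-\delta/4$,
$$\prod_tm_{j,t}\le4J/\delta\qquad\text{for all }j.\tag{4}$$

Next we show that a candidate gains weight when $f_t$ serves it poorly. Let $\varphi=1-\sigma^2/\|h\|^2$. We claim that
$$\mathrm E[1/m]\le1-\tfrac12\eta\sigma^2\varphi.\tag{5}$$
The function $b\mapsto1/\max\{1+b,\frac12\}$ is nonincreasing and is bounded above by $1-b+2b^2$.

Suppose $\nu\le2$. Then
$$\mathrm Es=\tfrac12(\|h\|^2-\|e\|^2)+\tfrac14\nu^2,\qquad\mathrm Es^2\le3\nu^2\|e+\tfrac34d\|^2\le27\nu^2.$$
Since $54\eta^2=\eta/4$, we obtain $\mathrm E[1/m]\le1-\frac12\eta(\|h\|^2-\|e\|^2)$. Claim (5) follows from $\|h\|^2-\|e\|^2\ge\|h\|^2-\sigma^2\ge\sigma^2\varphi$.

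Suppose instead that $\nu>2$. Then $s\ge\frac12d^2-e^2\ge s'$, where $s'=2d^2/\nu^2-e^2$. We have $\mathrm Es'\ge1$ and $\mathrm Es'^2\le12+3=15$. By monotonicity, $\mathrm E[1/m]\le1-\eta+30\eta^2\le1-\eta/2$. Claim (5) follows because $\sigma^2\varphi\le1$.

By (5), for each $j$ the partial products of $\exp(\frac12\eta\sigma_j^2\varphi_{j,t})/m_{j,t}$ form a nonnegative supermartingale starting at one. With probability at least $1-\delta/4$, all $J$ final products are at most $4J/\delta$. Together with (4), this gives
$$\tfrac12\eta\sigma_j^2\sum_t\varphi_{j,t}\le2\log(4J/\delta).$$
The lemma follows from $\sigma_j\ge1/4$ and $\|h_j\|^2=a_j^\top S_ta_j$. $\square$

**Lemma 3.** *Suppose $(1-\gamma)S_t\preceq\hat S_t\preceq(1+\gamma)S_t$ for all $t$, where $\gamma<1$. Then for all $a\ne0$,*
$$a^\top S(f^{\rm UR})a\le\frac1{1-\gamma^2}\Big(\frac1n\sum_t\frac1{a^\top S_ta}\Big)^{-1}.$$

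*Proof.* On sequences $b=(b_1,\dots,b_n)$ of vectors in $\Re^M$, define the inner product $Q(b,b')=\frac1n\sum_tb_t^\top S_tb'_t$. Define $\hat Q$ in the same way from $\hat S_t$. Let $b^*$ and $\hat b$ minimize $Q(b,b)$ and $\hat Q(b,b)$, respectively, subject to $\frac1n\sum_tb_t=a$.

Explicitly, $\hat b_t=n\hat S_t^{-1}(\sum_i\hat S_i^{-1})^{-1}a$, so
$$a^\top(y-f^{\rm UR}(x))=\frac1n\sum_t\hat b_t^\top(y-f_t(x)).$$
Convexity of the square gives $a^\top S(f^{\rm UR})a\le Q(\hat b,\hat b)$.

Let $\xi=\hat b-b^*$. The optimality conditions give $Q(b^*,\xi)=\hat Q(\hat b,\xi)=0$. Therefore
$$Q(\xi,\xi)=Q(\hat b,\xi)-\hat Q(\hat b,\xi)\le\gamma\,Q(\hat b,\hat b)^{1/2}Q(\xi,\xi)^{1/2}.$$
Since $Q(\hat b,\hat b)=Q(b^*,b^*)+Q(\xi,\xi)$, we get $Q(\hat b,\hat b)\le Q(b^*,b^*)/(1-\gamma^2)$. Finally, $Q(b^*,b^*)$ is at most the value at the feasible sequence with $b_t$ proportional to $a/(a^\top S_ta)$. That value is the stated harmonic mean. $\square$

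*Proof of Theorem 1.* Let $\Delta=(D\log(N/D)+\log(1/\delta))/N$. A large enough constant in the hypothesis makes $\Delta$ as small as we need and ensures $\alpha\le\Delta$. It also makes the failure probability in Lemma 1 at most $\delta/4$.

Given the first two batches, each $\hat S_t$ is the second moment matrix of $n$ independent $\mathcal N(0,S_t)$ vectors. Gaussian covariance concentration [19, Chapter 4] and a union bound over $t$ give the hypothesis of Lemma 3, with probability at least $1-\delta/4$, for
$$\gamma^2=C(M+\log(n/\delta))/n\le C\Delta.$$

Assume this event and those of Lemmas 1 and 2, which together have probability at least $1-\delta$. Let $\chi(a)=(a^\top S(f^{\rm UR})a)^{1/2}$. The three lemmas give
$$\chi(a_j)\le(1+C\Delta)\sigma_j\le2\qquad\text{for all }j.$$
By (3), $\sup_U\chi\le4$.

Now take any $r$ and any $a\neq0$, and scale $a$ so that $\theta=(a,r)$ has $\|e_\theta\|=1/4$. By Lemma 1(i), $\theta\in B$, so some selected candidate $j$ is within distance $\alpha$ of it. Lemma 1(i) also gives $\sigma_j\le1/4+2\alpha$. Hence
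$$\chi(a)\le\chi(a_j)+4\alpha\le(1+C\Delta)(\tfrac14+2\alpha)+4\alpha\le\tfrac14(1+C\Delta).$$
Since $a^\top S(r)a=1/16$, squaring proves (1) with $\varepsilon=C\Delta$. $\square$

*Proof of Theorem 2.* We first recall a Bayesian lower bound. Let $b\sim\mathcal N(0,I_q/q)$, and observe $N$ copies of $(\phi,b^\top\phi+w_1)$, with $\phi$ and $w_1$ independent and standard Gaussian. We claim that every learned function $g$ satisfies
$$\Pr\Big(\|g-b^\top\phi\|^2\ge\frac q{20(q+10N)}\Big)\ge\frac12.\tag{6}$$

Projecting $g$ onto linear functions bounds its error below by $|\hat b-b|^2$ for an estimator $\hat b$. With design matrix $X$, the posterior of $b$ is Gaussian with covariance $\Gamma=(qI+X^\top X)^{-1}$. With probability at least $0.9$,
$$\operatorname{tr}\Gamma\ge\frac{q^2}{\operatorname{tr}\Gamma^{-1}}\ge\frac q{q+10N}.$$
Given the data, $\mathrm E\exp(-s|\hat b-b|^2)\le\det(I+2s\Gamma)^{-1/2}\le(2s\operatorname{tr}\Gamma)^{-1/2}$. Taking $s=10/\operatorname{tr}\Gamma$ shows that $|\hat b-b|^2\le\operatorname{tr}\Gamma/20$ has conditional probability at most $\sqrt{e/20}<0.4$. This proves (6).

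For the dependence on $K$, let $q=K$. Let the first row of $x$ be $\phi^\top$ and the other rows be zero, and let $y=xb+w$ with $w\sim\mathcal N(0,I_M)$. For $W=\operatorname{diag}(1,0,\dots,0)$, we have $R_W^*=1$ and $R_W(f)=1+\|g-b^\top\phi\|^2$, where $g$ is the first coordinate of $f$. By (6), $\varepsilon\ge c\min\{1,K/N\}$, whether or not $W$ is known.

For the dependence on $M$, let $q=M-1$. Let the first column of $x$ be $(0,\phi)$ and the other columns be zero, and let $y=(b^\top\phi,0,\dots,0)+w$. Write $f=(g,g')$ with $g$ scalar. Apply (1) first with $a=(1,b)$ and $r=(1,0,\dots,0)$, and then with $a=(0,b)$ and $r=0$. In both cases $a^\top(y-xr)=a^\top w$, so
$$\|g+b^\top g'-b^\top\phi\|^2\le\varepsilon(1+|b|^2),\qquad\|b^\top g'\|^2\le\varepsilon|b|^2.$$
Since $|b|^2\le10$ with probability at least $0.9$, we have $\|g-b^\top\phi\|^2\le42\varepsilon$ with probability at least $0.8$. By (6), $\varepsilon\ge c\min\{1,M/N\}$. The larger of the two bounds gives the theorem. $\square$

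*Proof of Theorem 3.* Read each observation as $z=[x\ \ y]$, and train on the first $N$ to obtain $f$. Let $F$ be the $M\times M$ matrix whose columns are $y-f(x)$ for the remaining observations. Accept if the least singular value of $F$ is at most $M^{-5/2}$.

Under the null hypothesis, condition on $f$ and the features. The columns of $F$ are then independent Gaussians with identity covariance. Acceptance requires some column to lie within $M^{-2}$ of the span of the others. For each column, this has probability at most $M^{-2}$, as one sees by projecting onto a unit normal to that span. The test therefore accepts with probability at most $1/M$.

Under the planted hypothesis, the data follow the model of Section 4.1 given $(a,v)$. Write $v=(v',v_0)$ and $r=-v'/v_0$. Then $a^\top zv=v_0a^\top(y-xr)$, so $a^\top S(r)a=\tau/v_0^2$. A coordinate of a uniform unit vector satisfies $\Pr(|v_0|\le s)\le s\sqrt{K+1}$. Hence, with probability at least $0.9-1/M$,
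$$a^\top S(f)a\le(1+\varepsilon)\tau M^2(K+1)=M^{-7}.$$
On this event, $|a^\top F|^2$ has conditional mean at most $M^{-6}$, so it exceeds $M^{-5}$ with probability at most $1/M$. The test accepts with probability at least $0.9-2/M$. $\square$

*Proof of Theorem 4.* Let $L_k$ be the orthogonal projection, under the null distribution, of the likelihood ratio onto polynomials of degree at most $k$. By the Cauchy–Schwarz inequality,
$$(\mathrm E_1g-\mathrm E_0g)^2\le(\mathrm E_0L_k^2-1)\operatorname{Var}_0(g).$$
The formula of [1] for spiked covariance models states that, for independent unit spikes $\omega$ and $\omega'$,
$$\mathrm E_0L_k^2=\sum_{j=0}^{\lfloor k/2\rfloor}\frac{T(T+2)\cdots(T+2j-2)}{2^jj!}\,(1-\tau)^{2j}\,\mathrm E(\omega^\top\omega')^{2j}.$$

Here $\omega^\top\omega'$ is the product of two independent inner products of uniform unit vectors, in dimensions $M$ and $K+1$. In dimension $q$, the $2j$th moment of such an inner product is at most $(2j-1)!!/q^j$. We have both $(2j-1)!!\le2^jj!$ and $(2j-1)!!\le j^j$. For $j\ge1$, the $j$th term is therefore at most
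$$\Big(\frac{j(T+k)}{MK}\Big)^j\le\Big(\frac{k(T+k)}{2MK}\Big)^j.$$
The ratio of this geometric series is at most $1/2$, so its sum over $j\geq1$ is at most $k(T+k)/(MK)$. $\square$

*Proof of Theorem 5.* Flatten the observed tensor into an $M^2\times M$ matrix $A$. Draw standard Gaussian matrices $X\in\Re^{2N\times M^2}$ and $G\in\Re^{2N\times M}$. Since $N\ge M^2$, the operator norm of $X$ is at most $3\sqrt N$ with probability $1-o(1)$. Reject if it is larger, and otherwise set
$$Y=\frac{XA}{3\sqrt N}+\Big(I-\frac{XX^\top}{9N}\Big)^{1/2}G.$$

Given $X$, the contributions of $Z$ and $G$ to $Y$ sum to a standard Gaussian matrix. Given $a$, and up to total variation $o(1)$, the rows of $(X,Y)$ are thus $2N$ independent pairs with standard Gaussian $x\in\Re^{M\times M}$ and
$$y=f^*(x)+w,\qquad f^*(x)=\beta(a^\top xa)a,\qquad w\sim\mathcal N(0,I).$$
Here $\beta=\lambda/(3\sqrt N)$ in the planted case and $\beta=0$ in the null case. We analyze the test under this exact distribution.

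Train on the first half to obtain $f$. On the second half, compute
$$\zeta=\frac{\sum_iy_i^\top f(x_i)}{(\sum_i|f(x_i)|^2)^{1/2}}.$$
Accept if the denominator is positive and $\zeta>\log M$. Given $a$, $f$, and the features, $\zeta$ is Gaussian with variance one. Its mean $\mu$ is obtained by replacing $y_i$ with $f^*(x_i)$. In the null case $\mu=0$, so the test accepts with probability $o(1)$.

In the planted case, condition on $a$ and on an $\varepsilon$-universal $f$, where $\varepsilon=M^{3/2-c}/N=9M^{-c/2}\beta^2$. Applying (1) in direction $a$ with $r=\beta a$ gives $\|a^\top(f-f^*)\|^2\le\varepsilon$. Applying it with $r=0$ gives $\|b^\top f\|^2\le\varepsilon$ for every unit vector $b\perp a$. Hence $\mathrm E|f(x)|^2=O(M\beta^2)$, and by Markov's inequality the denominator of $\mu$ is $O_P(\sqrt{NM}\,\beta)$.

By the Cauchy–Schwarz inequality, the numerator of $\mu$ is at least
$$\sum_i|f^*(x_i)|^2-\Big(\sum_i|f^*(x_i)|^2\Big)^{1/2}\Big(\sum_i\big(a^\top(f-f^*)(x_i)\big)^2\Big)^{1/2}=N\beta^2(1-o_P(1)),$$
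because $\varepsilon=o(\beta^2)$. The ratio of the two scales is $\beta\sqrt{N/M}=\lambda/(3\sqrt M)\ge M^{1/8}/3$. Thus $\mu>2\log M$ with probability $1-o(1)$, and the test accepts with probability at least $0.9-o(1)$. $\square$
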